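# NONLINEAR SINGULAR VALUES OF CROSS-COUPLING AND THE COMMUNICATION COMPLEXITY OF DISTRIBUTED COORDINATE DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the coordinates of a convex objective are divided among clients, $\mathcal O(R\sqrt{M/\varepsilon})$ communication rounds suffice to minimize it, where $R$ is the initial distance and $M$ is the cross-coupling. For a quadratic, $M$ is the largest singular value of the off-diagonal Hessian. We ask what replaces the other singular values for a non-quadratic objective, and how much communication they save. Pointwise singular values save nothing: two clients can need $\Omega(R\sqrt{M/\varepsilon})$ rounds although their mixed Hessian has rank at most one everywhere. We introduce coupling numbers $M_0\ge M_1\ge\cdots$, which equal the singular values in the quadratic case. For two clients, and for any number of clients with pairwise interactions, we give a method that uses $\widetilde{\mathcal O}(r+r^{1/4}R\sqrt{M_r/\varepsilon})$ rounds for all $r\ge1$ at once. The factor $r^{1/4}$ is absent for quadratics, and we prove that it is necessary in general. If $M_r$ decays as $r^{-\alpha}$, the optimal number of rounds is $\widetilde\Theta(\varepsilon^{-1/2})$ for $\alpha\le1/2$ and $\Theta(\varepsilon^{-2/(3+2\alpha)})$ for $\alpha>1/2$. Local computation and message length are unrestricted, and the lower bounds cover all randomized protocols.

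## 1 INTRODUCTION

In distributed coordinate descent, each client owns one block of variables and can explore the objective only along that block. This is the setting of feature-partitioned optimization and vertical federated learning (Richtárik & Takáč, 2016; Liu et al., 2022). Synchronization is expensive, so the main cost is the number of communication rounds.

Anonymous (2026) showed that this cost is controlled by a cross-coupling constant $M$, however difficult the individual blocks are. Their method PiCS solves a proximal problem on each client. Its accelerated version, A-PiCS, needs $\mathcal O(R\sqrt{M/\varepsilon})$ rounds, and they prove a matching lower bound for linear-span methods.

For a quadratic, $M$ is the norm of the off-diagonal part of the Hessian. A norm does not distinguish clients that interact in one direction from clients that interact in all directions. In linear algebra the distinction matters, because Krylov methods remove a few large singular values in a few iterations (Winther, 1980; Axelsson & Lindskog, 1986). For a general convex function, however, the directions of interaction can change from point to point.

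This leads to our question: *does cross-coupling have further singular values, and how many rounds do they save?* The answer rests on a feature of the coordinate oracle. A round reveals a whole column of a certain kernel, so the server can run Gaussian elimination on the coupling even when the objective is nonlinear.

**Contributions.** **Coupling numbers (Section 3).** We define $M_r$ as the coupling left after subtracting a kernel of rank $r$. **A cross-corrected method (Sections 4 and 5).** X-PiCS turns each rejected proximal step into an elimination pivot. It needs $\mathcal O(N+N^{1/4}R\sqrt{\bar M_N/\varepsilon})$ rounds for every $N$, where $\bar M_N$ is the geometric mean of $M_0,\dots,M_{N-1}$. It does not need to know these numbers. **Lower bound (Section 6).** One construction shows both that pointwise rank one does not help and that the factor $N^{1/4}$ is necessary. **Optimal rates (Sections 7 and 8).** We determine the round complexity under polynomial decay of $M_r$, up to constants above the threshold exponent $1/2$ and up to logarithms otherwise.

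## 2 SETTING AND PRELIMINARIES

**Setting.** Let $f:\mathbb R^d\to\mathbb R$ be convex and differentiable, with a minimizer $x^\star$ satisfying $\|x^\star\|\le R$. Client $i$ owns block $i$ of $x=(x^{(1)},\dots,x^{(n)})$, and $n\ge2$. We write $(x^{(i)},y^{(-i)})$ for $y$ with block $i$ replaced by $x^{(i)}$. The goal is a point $\hat x$ with $f(\hat x)-f^\star\le\varepsilon$.

In each round the server announces one *anchor* $y$. Client $i$ can then evaluate its *slice* $x^{(i)}\mapsto f(x^{(i)},y^{(-i)})-f(y)$ and the gradient of that slice. Anonymous (2026, Appendix B) permits any finite number of evaluations and any finite reply. We idealize this by letting the server learn the slices entirely. Appendix B shows that our upper bounds also hold in the finite protocol whenever some Lipschitz constant of $\nabla f$ is known. That constant does not affect the number of rounds.

**Assumption 2.1.** The interactions are pairwise: $f(x)=\sum_{i<j}f_{ij}(x^{(i)},x^{(j)})$. The terms need not be convex or individually accessible.

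This holds for every quadratic and for every objective with two clients. A round with anchor $y$ reveals $S(\cdot,y)$, where
$$S(x,y):=\sum_{i=1}^n\big[f(x^{(i)},y^{(-i)})-f(y)\big].$$
This is the separable model that PiCS regularizes and minimizes. We study it as a kernel in both arguments.

**Notation.** Norms are Euclidean, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values, extended by zeros. The matrix $\operatorname{off}(A)$ is $A$ with its diagonal blocks set to zero. For a kernel, $D$ is the gradient in the first argument. Thus $DS(x,x)=\nabla f(x)$.

A *segment* is a pair $p=(x,x')$ with $x\ne x'$, and $h[p]:=(h(x)-h(x'))/\|x-x'\|$. For a kernel $E$, the expressions $E[p,y]$, $E[x,q]$ and $E[p,q]$ apply this operation to the first argument, the second, and both. The letters $c,C$ denote positive absolute constants.

## 3 COUPLING NUMBERS

In our notation, the cross-coupling of Anonymous (2026) is the least $M$ such that
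$$\|DS(x,x+h)-DS(x,x)\|\le M\|h\|\qquad\text{for all }x,h.\tag{1}$$
We extend it to a sequence.

**Definition 3.1.** For $r\ge0$, the $r$-th *coupling number* of $f$ is
$$M_r:=\inf_{u_l,v_l}\ \sup_{p,q}\ \Big|S[p,q]-\sum_{l=1}^r u_l[p]\,v_l[q]\Big|,$$
where $u_l,v_l:\mathbb R^d\to\mathbb R$ range over continuous functions. We assume $M_0<\infty$ and put $\bar M_N:=(M_0M_1\cdots M_{N-1})^{1/N}$.

**Theorem 3.2.** *We have $M\le M_0$, with equality for two clients. If $f\in C^2$, then $\sigma_{r+1}(\operatorname{off}\nabla^2f(x))\le M_r$ for every $x$. For a quadratic with Hessian $A$, we have $M_r=\sigma_{r+1}(\operatorname{off}A)$.*

The next lemma bounds $M_r$ when two clients interact through nonlinear scalar features.

**Lemma 3.3.** *Let $f(x)=g_1(x^{(1)})+g_2(x^{(2)})+\Psi(U(x^{(1)}),V(x^{(2)}))$, where $U,V$ are $1$-Lipschitz maps into a compact interval $I$ and $\Psi\in C^2$. Suppose that bounded measurable functions $\beta_l,\gamma_l$ satisfy*
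$$\Big|\partial_s\partial_t\Psi(s,t)-\sum_{l=1}^k\beta_l(s)\gamma_l(t)\Big|\le\eta\quad\text{on }I^2.$$
*Then $M_{2k}\le\eta$.*

By classical polynomial approximation, $M_r=\mathcal O(r^{-\alpha})$ if $\Psi\in C^{\alpha+2}$, and $M_r$ decays geometrically if $\Psi$ is analytic near $I^2$. Neither bound depends on $g_1$ or $g_2$.

## 4 CROSS-CORRECTED PROXIMAL SCHEME

The server stores a finite-rank kernel $\hat S$, initially zero. The residual $E:=S-\hat S$ is unknown to it. At an anchor $y$, the server predicts $\nabla f(z)$ by
$$F(z):=DS(z,y)+D\hat S(z,z)-D\hat S(z,y).$$
When $\hat S=0$, solving $F(z)+\lambda(z-y)=0$ is an exact PiCS step. In general, the prediction error is
$$\nabla f(z)-F(z)=\|z-y\|\,DE[z,q],\qquad q=(z,y).\tag{2}$$
A poor prediction therefore locates a large entry $E[p,q]$. To eliminate it, the server needs the row and the column through that entry. Both are available.

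**Lemma 4.1.** *Under Assumption 2.1, once both endpoints of a segment $p$ have been anchors, the server knows the functions $S[\cdot,p]$ and $S[p,\cdot]$.*

**Algorithm 1: Cross-corrected step**

**Input:** anchor $y$, coefficient $\lambda>0$, and the stored kernel $\hat S$.

1. Run a round at $y$. If $\nabla f(y)=0$, terminate with the minimizer $y$. Otherwise let $\Pi$ be the projection onto the ball with center $y$ and radius $\rho:=4\|\nabla f(y)\|/\lambda$.
2. On the server, find $z$ with $z=\Pi(y-F(z)/\lambda)$.
3. Run a round at $z$. Accept and return $z$ if
$$\|\nabla f(z)+\lambda(z-y)\|\le\lambda\|z-y\|.\tag{3}$$
4. Otherwise reject $z$. Put $q=(z,y)$ and choose $p=(z,z')$ with $|E[p,q]|>\lambda/2$. Run a round at $z'$, make the following update, and return to step 2:
$$\hat S(x,w)\leftarrow\hat S(x,w)+\frac{E[x,q]\,E[p,w]}{E[p,q]}.\tag{4}$$

**Lemma 4.2.** *Under Assumption 2.1, the points $z$ and $z'$ exist, and every step uses only information available to the server.*

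An update need not make the residual uniformly smaller. However, the product of the pivots is a determinant, and this limits their number.

**Lemma 4.3.** *Let $N\ge1$, $\lambda>0$ and $\lambda\ge7\sqrt N\,\bar M_N$. Starting from $\hat S=0$, any sequence of calls to Algorithm 1 with coefficient $\lambda$ has fewer than $2N$ rejections in total. For a quadratic, $\lambda\ge2\bar M_N$ suffices.*

## 5 ACCELERATED X-PICS

Condition (3) is a relative-error proximal condition, so it can be accelerated as in Monteiro & Svaiter (2013). The kernel is kept between iterations, which makes the cost of rejections additive. A doubling schedule removes the need to know the coupling numbers.

**Algorithm 2: X-PiCS**

**Input:** $R$ and $\varepsilon$. For $T=1,2,4,\dots$, run the following stage.

1. Set $\lambda=\varepsilon T^2/(2R^2)$, $\hat S=0$, $A_0=0$ and $x_0=v_0=0$.
2. For $t=0,\dots,T-1$:
   - Choose $a>0$ with $\lambda a^2=A_t+a=:A_{t+1}$, and set $y_t=(A_tx_t+av_t)/A_{t+1}$.
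   - Obtain $x_{t+1}$ from Algorithm 1 at $y_t$, and set $v_{t+1}=v_t-a\nabla f(x_{t+1})$.
3. Abandon the stage as soon as it has $2T$ rejections. If it finishes, output $x_T$.

**Theorem 5.1.** *Under Assumption 2.1, X-PiCS returns an $\varepsilon$-accurate point after at most*
$$24\,\inf_{N\ge1}\ \max\Big\{N,\ 4N^{1/4}R\sqrt{\bar M_N/\varepsilon}\Big\}$$
*communication rounds. For a quadratic, the factor $N^{1/4}$ can be omitted.*

**Discussion 5.2.** For two clients, $N=1$ recovers the rate of A-PiCS. If $M_r=0$, then $24(r+1)$ rounds suffice at every accuracy. If $M_r$ decays geometrically, then $\mathcal O(\log(1/\varepsilon))$ rounds suffice without strong convexity.

## 6 COMMUNICATION LOWER BOUND

We allow arbitrary randomized protocols. Anchors may be unbounded, and each round reveals the complete slices together with $f(y)$.

**Theorem 6.1.** *Fix $\Lambda,R>0$ and an integer $T\ge1$. There is a finite family of convex $C^\infty$ two-client objectives in dimension $\mathcal O(T^5)$, each with a Lipschitz gradient and a minimizer of norm at most $R$, with the following properties.*

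*(i) The mixed Hessian $\nabla^2_{12}f(x)$ has rank at most one at every point, and $M=M_0\le\Lambda$.*

*(ii) For every $r\ge0$ and $\alpha>1/2$, with $C_\alpha$ depending only on $\alpha$,*
$$M_r\le\Lambda\min\Big\{\frac{C\log(2T)}{\sqrt{r+1}},\ \ \frac{C_\alpha T^{\alpha-1/2}}{(r+1)^\alpha},\ \ Ce^{-c\sqrt{r/T}}\Big\}.\tag{5}$$

*(iii) On a uniformly random member of the family, the output of every $T$-round protocol satisfies, with probability at least $9/10$,*
$$f(\hat x)-f^\star\ge\frac{\Lambda R^2}{180\,T^2}.$$

The objective is essentially the larger of two scalar scores, one per client. Lowering a score requires discovering hidden coordinates in order, and a client cannot see what happens below the other client's score.

The scores interact only when they are nearly equal. Across their $\mathcal O(T)$ levels, the coupling therefore resembles an identity matrix. An identity matrix has rank-$r$ approximations with entrywise error about $r^{-1/2}$, and this gives (5).

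**Remark 6.2.** By (i) and (iii), pointwise bounds on the remaining singular values of $\nabla_{12}^2f$ cannot improve the rate $R\sqrt{M/\varepsilon}$. The theorem extends to any $n\ge2$ by adding blocks on which $f$ does not depend.

## 7 COMPLEXITY ANALYSIS

Consider a class of objectives as in Section 2 that satisfy Assumption 2.1. Let $\mathcal R(\varepsilon)$ be the least number of rounds with which a randomized protocol succeeds with probability at least $1/2$ on every member, in every dimension. For $\Gamma>0$, put $Q:=\Gamma R^2/\varepsilon$.

**Theorem 7.1.** *For the class with $M_r\le\Gamma(r+1)^{-\alpha}$ for all $r$, the following hold as $Q\to\infty$:*
$$\mathcal R(\varepsilon)=\Theta_\alpha\big(Q^{2/(3+2\alpha)}\big)\quad\text{if }\alpha>\tfrac12,$$
$$\frac{c\sqrt Q}{\log^\alpha Q}\le\mathcal R(\varepsilon)\le C\sqrt Q\quad\text{if }0\le\alpha\le\tfrac12.$$

**Theorem 7.2.** *Fix $r\ge1$ and $0<\eta\le\Gamma$, and suppose $Q\ge1$. Put*
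$$T_*:=\min\Big\{R\sqrt{\Gamma/\varepsilon},\ \ r+r^{1/4}R\sqrt{\eta/\varepsilon}\Big\},\qquad \mathcal L:=\log(e+Q+\Gamma/\eta).$$
*For the class with $M_0\le\Gamma$ and $M_r\le\eta$, we have $cT_*/\mathcal L^2-1\le\mathcal R(\varepsilon)\le C\mathcal L\,T_*$.*

## 8 COMPARISON TO BASELINE METHODS

Table 1 compares the guarantees under polynomial decay. On quadratics, every $\alpha>0$ improves the exponent. On general convex functions, the exponent improves exactly when $\alpha>1/2$. Quadratics are therefore not the hardest members of these classes for any $\alpha>0$, although they give the tight linear-span bound when only $M$ is prescribed.

**Table 1.** Rounds for two clients when $M_r\le\Gamma(r+1)^{-\alpha}$.

| Method or bound | Objectives | $\alpha\le1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| A-PiCS (Anonymous, 2026) | convex | $\mathcal O(Q^{1/2})$ | $\mathcal O(Q^{1/2})$ |
| X-PiCS | convex | $\mathcal O(Q^{1/2})$ | $\mathcal O(Q^{2/(3+2\alpha)})$ |
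| Lower bound, all protocols | convex | $\widetilde\Omega(Q^{1/2})$ | $\Omega(Q^{2/(3+2\alpha)})$ |
| X-PiCS | quadratic | $\mathcal O(Q^{1/(2+\alpha)})$ | $\mathcal O(Q^{1/(2+\alpha)})$ |

This comparison concerns rounds only. A-PiCS sends vectors and solves convex local problems. X-PiCS sends tabulated slices, which can have exponential size, and solves a fixed-point problem on the server.

## 9 CONCLUSION

Coupling numbers extend the singular values of the off-diagonal Hessian in a way that controls communication, while pointwise singular values do not. Passing from quadratics to convex functions costs a factor $r^{1/4}$ in the accuracy-dependent term, and this factor is sharp up to logarithms. Our upper bound is information-theoretic. We leave open how much of the improvement survives with short messages and efficient computation, and what happens when three or more blocks interact in a single term.

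## A RELATED WORK

**Coupling and communication.** The oracle, the constant $M$ and the uncorrected proximal step come from Anonymous (2026). Luo et al. (2026) obtain bounds in terms of a coupling norm for saddle problems. Arjevani & Shamir (2015) and Chen et al. (2016) prove round lower bounds for sample and feature partitions, respectively.

**Spectral decay.** The gain for quadratics is the familiar Krylov phenomenon, which we include for comparison. Liu et al. (2023) obtain $\widetilde{\mathcal O}(\min_k\{k+\sqrt{\lambda_k/\mu}\})$ gradient queries for $\mu$-strongly convex quadratics with eigenvalues $\lambda_k$. Their non-quadratic results, like those of Doikov et al. (2024), concern the full Hessian and restrict how quickly it varies. Theorem 5.1 places no spectral restriction on the diagonal blocks. Updating a curvature model after rejected proximal trials appears in Jiang & Mokhtari (2023).

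**Tools.** Update (4) is cross approximation (Goreinov et al., 1997; Bebendorf, 2000), applied to divided differences. Determinant arguments that lose a factor $\sqrt N$ outside Hilbert space are known for greedy approximation (DeVore et al., 2013). Our hard instance builds on the shifted maximum of Nemirovski & Yudin (1983) and on local smoothing, as in Guzmán & Nemirovski (2015). The polynomial construction in Lemma F.3 is that of DeVore (2007).

## B COMMUNICATION MODEL WITH FINITE MESSAGES

**Proposition B.1.** *If a Lipschitz constant $L$ of $\nabla f$ is known, Theorem 5.1 holds with finitely many local oracle calls and a finite reply in each round.*

*Proof.* Fix a stage. In this proof, a *constant* is a positive number computable from $n,d,L,R,\varepsilon,T$. Require $\|z'-z\|\le1$.

The stage has at most $6T$ rounds, and $\|\nabla f(x)\|\le L(\|x\|+R)$. By induction, $x^\star$, all iterates and all search balls lie in a ball $\mathcal D$ of constant radius. Stop whenever $\|\nabla f(y)\|\le\gamma:=\varepsilon/\operatorname{diam}\mathcal D$, since such a $y$ is $\varepsilon$-accurate.

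Clients report the exact gradient at the anchor and tabulate their slices on a grid. Interpolation gives continuous approximations of $S(\cdot,y)$ and $DS(\cdot,y)$ on $\mathcal D$ with any prescribed error $\zeta>0$. We keep the symbols $\hat S,E,F$ for the exact objects determined by the chosen pivots.

We show by induction on the number of pivots that, for $\zeta$ below a constant, all pivots exceed $\lambda/2$ in absolute value and all their segments have length at least a constant. Suppose this holds so far. All denominators in (4) are then bounded below. Hence $E$, $DE$ and $F$ have constant Lipschitz bounds on $\mathcal D$. By (4) and (6), the server can form a continuous $\widetilde F$ with $\|\widetilde F-F\|\le K\zeta$, where the constant $K$ also bounds the Lipschitz constant of $F$.

Use $\widetilde F$ in step 2. Since $F(y)=\nabla f(y)$, either $\|z-y\|=\rho\ge4\gamma/\lambda$, or
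$$\lambda\|z-y\|=\|\widetilde F(z)\|\ge\gamma-K\|z-y\|-K\zeta.$$
Thus $\|z-y\|$ is at least a constant. At a rejection, the proof of Lemma 4.2 applies to $\widetilde F$ and gives
$$\|DE[z,q]\|\ge\tfrac34\lambda-K\zeta/\|z-y\|\ge0.7\lambda$$
for small $\zeta$. The server knows this vector up to a constant times $\zeta$, and $DE[\cdot,q]$ has a constant Lipschitz bound. A sufficiently short step of constant length along the estimated vector therefore gives $|E[p,q]|>\lambda/2$. This completes the induction.

There are at most $2T$ pivots, so a single $\zeta$ works throughout the stage. Test (3) uses exact gradients. The proofs of Lemma 4.3 and Theorem 5.1 are therefore unchanged. ∎

## C PROOFS FOR SECTION 3

### C.1 Proof of Theorem 3.2

For fixed $q$, the quantity $\sup_p|S[p,q]|$ is the Lipschitz constant of $S[\cdot,q]$. Hence
$$M_0=\sup_{x,\ y\ne y'}\frac{\|DS(x,y)-DS(x,y')\|}{\|y-y'\|},$$
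and (1) gives $M\le M_0$.

For two clients, $DS(x,y)=(\nabla_1f(x^{(1)},y^{(2)}),\nabla_2f(y^{(1)},x^{(2)}))$. Apply (1) with $h$ supported on one block. It shows that each partial gradient is $M$-Lipschitz in the other block. Adding the two squared bounds gives $M_0\le M$.

Now let $f\in C^2$ and $\eta>M_r$. Choose $K(x,y)=\sum_{l\le r}u_l(x)v_l(y)$ with $|(S-K)[p,q]|\le\eta$ for all $p,q$. Mollifying in each argument preserves this bound and the product form of $K$. The mixed derivative of the mollified $K$ has rank at most $r$, and it is within $\eta$ of the mixed derivative of the mollified $S$. Let the mollifier shrink. Since $\nabla_x\nabla_yS(x,x)=\operatorname{off}\nabla^2f(x)$, we obtain $\sigma_{r+1}(\operatorname{off}\nabla^2f(x))\le\eta$.

For a quadratic, $S(x,y)$ equals $x^\top\operatorname{off}(A)y$ plus a function of $x$ and a function of $y$. The last two terms vanish in $S[p,q]$. Truncating the singular value decomposition gives $M_r\le\sigma_{r+1}(\operatorname{off}A)$. ∎

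### C.2 Proof of Lemma 3.3

Let $B_l,G_l$ be primitives of $\beta_l,\gamma_l$. Integration over a rectangle shows that the mixed differences of $\Psi(s,t)-\sum_lB_l(s)G_l(t)$ are at most $\eta|s-s'||t-t'|$ in absolute value.

Up to functions of one argument,
$$S(x,y)=\Psi(U(x^{(1)}),V(y^{(2)}))+\Psi(U(y^{(1)}),V(x^{(2)})).$$
Replace both copies of $\Psi$ by $\sum_lB_lG_l$. This gives a kernel of rank at most $2k$. Over increments $\Delta x,\Delta y$, the mixed difference of the error is at most
$$\eta\big(\|\Delta x^{(1)}\|\|\Delta y^{(2)}\|+\|\Delta x^{(2)}\|\|\Delta y^{(1)}\|\big)\le\eta\|\Delta x\|\|\Delta y\|.\qquad∎$$

## D PROOFS FOR SECTION 4

### D.1 Proof of Lemma 4.1

The function $S[\cdot,p]$ is a normalized difference of two observed functions. By Assumption 2.1,
$$S(x,y)+2f(y)=\sum_{i<j}\big[f_{ij}(x^{(i)},y^{(j)})+f_{ij}(y^{(i)},x^{(j)})\big],$$
which is symmetric in $x$ and $y$. Thus $S[p,q]=S[q,p]$. For any past anchor $y_0$ and any $w$, it follows that
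$$S[p,w]=S[p,y_0]+S[w,p]-S[y_0,p].\tag{6}$$
The server knows all three terms on the right. ∎

### D.2 Proof of Lemma 4.2

A differentiable convex function is $C^1$. By induction, $\hat S$ is $C^1$ and known to the server, so $F$ is continuous and known. Brouwer's theorem gives $z$. Moreover $z\ne y$, because $F(y)=\nabla f(y)\ne0$.

Suppose $z$ is rejected. If $\|F(z)\|\le\lambda\rho$, then $F(z)=-\lambda(z-y)$, and the failure of (3) gives $\|\nabla f(z)-F(z)\|>\lambda\|z-y\|$.

Otherwise $z-y=-\rho F(z)/\|F(z)\|$, so $\langle F(z),z-y\rangle<-\lambda\rho^2$. By convexity,
$$\langle\nabla f(z),z-y\rangle\ge\langle\nabla f(y),z-y\rangle\ge-\lambda\rho^2/4.$$
In both cases, $\|\nabla f(z)-F(z)\|\ge\frac34\lambda\|z-y\|$.

By (2), the function $E[\cdot,q]$ has gradient norm at least $\frac34\lambda$ at $z$. The server knows this function, since $z$ and $y$ have been anchors. A sufficiently short step along its gradient gives $z'$. After the round at $z'$, Lemma 4.1 provides $E[p,\cdot]$, so the server can carry out (4). ∎

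### D.3 Proof of Lemma 4.3

Suppose there are $2N$ rejections, with segments $(p_a,q_a)$. Let $E_0=S,E_1,\dots$ be the successive residuals, and let $H:=(S[p_a,q_b])_{a,b\le2N}$. By (4),
$$E_k[p_a,q_b]=E_{k-1}[p_a,q_b]-\frac{E_{k-1}[p_a,q_k]\,E_{k-1}[p_k,q_b]}{E_{k-1}[p_k,q_k]}.$$
This is Gaussian elimination on $H$. Therefore
$$|\det H|=\prod_{k=1}^{2N}|E_{k-1}[p_k,q_k]|>(\lambda/2)^{2N}.\tag{7}$$

Fix $j<N$. For every $\eta>M_j$, Definition 3.1 gives a matrix of rank at most $j$ that is entrywise within $\eta$ of $H$. The Eckart–Young theorem implies $\sum_{l>j}\sigma_l(H)^2\le4N^2M_j^2$. This sum contains $j+1$ terms that are at least $\sigma_{2j+1}(H)^2$. Hence
$$\sigma_{2j+1}(H)\,\sigma_{2j+2}(H)\le\frac{4N^2M_j^2}{j+1}.$$
Multiplying over $j$ and using $N!\ge(N/e)^N$ yields
$$|\det H|\le\big(2\sqrt{eN}\,\bar M_N\big)^{2N}.$$
Since $4\sqrt e<7$, this contradicts (7).

For a quadratic, $H=X^\top\operatorname{off}(A)Y$, where $X$ and $Y$ have unit columns. Hadamard's inequality and the product inequality for singular values give $|\det H|\le\prod_{l\le2N}\sigma_l(\operatorname{off}A)\le\bar M_N^{2N}$. This contradicts (7) when $\lambda\ge2\bar M_N$. ∎

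## E PROOFS FOR SECTION 5

*Proof of Theorem 5.1.* Consider an accepted step and write $g=\nabla f(x_{t+1})$. Squaring (3) gives $\|g\|^2+2\lambda\langle g,x_{t+1}-y_t\rangle\le0$. Let
$$\mathcal E_t:=A_t(f(x_t)-f^\star)+\tfrac12\|v_t-x^\star\|^2.$$
Convexity at $x_{t+1}$ gives
$$\begin{aligned}\mathcal E_{t+1}-\mathcal E_t&\le A_t\langle g,x_{t+1}-x_t\rangle+a\langle g,x_{t+1}-x^\star\rangle-a\langle g,v_t-x^\star\rangle+\tfrac{a^2}2\|g\|^2\\&=A_{t+1}\Big(\langle g,x_{t+1}-y_t\rangle+\frac{\|g\|^2}{2\lambda}\Big)\le0.\end{aligned}$$
Also $\sqrt{A_{t+1}}-\sqrt{A_t}\ge a/(2\sqrt{A_{t+1}})=1/(2\sqrt\lambda)$. Every completed stage therefore satisfies
$$f(x_T)-f^\star\le\frac{R^2}{2A_T}\le\frac{2\lambda R^2}{T^2}=\varepsilon.$$

A stage uses at most $T$ rounds at the points $y_t$, at most $T$ at accepted points, and two per rejection. Its total is at most $6T$.

Fix $N$ and let $T_N$ be the maximum in the theorem. If $T\ge T_N$, then $T\ge N$ and $\lambda\ge8\sqrt N\bar M_N$, so the stage finishes by Lemma 4.3. The last stage thus has $T\le2T_N$, and all stages together use at most $24T_N$ rounds. For quadratics, use the second part of Lemma 4.3. ∎

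## F PROOFS FOR SECTION 6

### F.1 Hard instance

Let $\xi=\sum_{k\ge1}\omega_k/(k(k+1))$, where the $\omega_k$ are independent and uniform on $[-1,1]$. Its density $\varphi$ is even and supported on $[-1,1]$. It is at most $1$, because the density of the first summand is. Its Fourier transform satisfies
$$|\hat\varphi(u)|\le\prod_{k\ge1}\min\Big\{1,\frac{k(k+1)}{|u|}\Big\}\le Ce^{-c\sqrt{|u|}},\tag{8}$$
so $\varphi\in C^\infty$. Define
$$\psi(s):=\mathbb E\max\{s,\xi-1\},\qquad m(s,t):=\mathbb E\min\{s,t+\xi\}.$$
Both functions are smooth, and they have the following properties.

- The function $\psi$ is convex, with $0\le\psi'\le1$ and $\psi(s)\ge\max\{s,-1\}$. It equals $s$ for $s\ge0$ and $-1$ for $s\le-2$.
- The function $m$ is symmetric and concave, with partial derivatives in $[0,1]$ and $\partial_s\partial_tm=\varphi(s-t)$. It is at most $\min\{s,t\}$, with equality when $|s-t|\ge1$.

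Put $J=60000\,T^4$, $B=30\,T^{3/2}$ and $b_k=6(2T+1-k)$. Each client owns a vector in $\mathbb R^{2T\times J}$. The hidden indices $j_1,\dots,j_{2T}$ are independent and uniform in $\{1,\dots,J\}$. For a block vector $w$, define
$$\theta_0(w):=\psi(\|w\|-B),\qquad\theta_l(w):=b_l-\psi(w_{l,j_l})\quad(1\le l\le2T),$$
$$h_k(w):=\mathbb E\max_{0\le l\le k}\{\theta_l(w)+\xi_l\},\qquad P(w):=\sum_{l,j}\big[\psi(w_{l,j})-w_{l,j}\big]\ge0.$$
The expectation is over independent copies $\xi_l$ of $\xi$. Each $h_k$ is $1$-Lipschitz, and $h_k\ge\max_{l\le k}\theta_l\ge-1$.

Finally, let $\chi(s):=m(s,b_1+1)$, which equals $s$ for $s\le b_1$, and set
$$\Phi(s,t):=s+t-m(\chi(s),\chi(t)),$$
$$f_k(x):=\Phi\big(h_k(x^{(1)}),h_k(x^{(2)})\big)+P(x^{(1)})+P(x^{(2)}).$$
The hard objective is $f:=f_{2T}$, and we write $h:=h_{2T}$. The function $f_k$ depends only on $j_1,\dots,j_k$.

**Lemma F.1.** *The function $f$ is convex and $C^\infty$, with a Lipschitz gradient. Its mixed Hessian has rank at most one, and $M_0\le1$. It has a minimizer of norm at most $B$, and $f(x)-f^\star\ge h(x^{(1)})$.*

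*Proof.* The map $\theta\mapsto\mathbb E\max_l(\theta_l+\xi_l)$ is a mollified maximum, and $\theta_0$ is constant near the origin. All building blocks are therefore smooth, with bounded first and second derivatives.

Since $m$ is concave and nondecreasing and $\chi$ is concave, $\Phi$ is convex. Its partial derivatives lie in $[0,1]$. Thus $\Phi(h(x^{(1)}),h(x^{(2)}))$ is a convex function of the numbers $\theta_l(x^{(i)})$, with partial derivatives in $[0,1]$. It is a supremum of affine functions of these numbers with coefficients $\pi_{i,l}\in[0,1]$.

Each function $\sum_l\pi_{i,l}\theta_l(w)+P(w)$ is convex, because $\theta_0$ is convex and every $\psi(w_{l,j})$ has a nonnegative coefficient. Hence $f$ is convex.

Let $U:=\chi\circ h$, which is $1$-Lipschitz. The only nonseparable term of $f$ is $-m(U(x^{(1)}),U(x^{(2)}))$. Therefore
$$\nabla^2_{12}f(x)=-\varphi\big(U(x^{(1)})-U(x^{(2)})\big)\,\nabla U(x^{(1)})\nabla U(x^{(2)})^\top.$$
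This matrix has rank at most one, and Lemma 3.3 with $k=0$ gives $M_0\le1$.

Let $w^\circ$ have entries $b_l+3$ at the positions $(l,j_l)$ and zeros elsewhere. Then $\|w^\circ\|^2\le2T(15T)^2=B^2/2$. It follows that $\theta_0(w^\circ)=-1$, and $\theta_l(w^\circ)=-3$ for $l\ge1$. So $h(w^\circ)=-1$ and $P(w^\circ)=0$, the least possible values.

Thus $(w^\circ,w^\circ)$ is a minimizer, and $f^\star=-1-m(0,0)\le0$. The last claim follows from $\Phi(s,t)\ge s$. ∎

### F.2 Information revealed in one round

Call a block vector $w$ *$k$-blind* if $w_{k,j_k}\le1$ or $\|w\|\ge B+b_1$. In either case,
$$\max_{l\le k}\theta_l(w)\ge b_k-1.\tag{9}$$
A vector of norm less than $B+b_1$ has at most $(B+b_1)^2\le1764\,T^3$ entries exceeding $1$. Hence, if $w$ is independent of $j_k$,
$$\Pr(w\text{ is not }k\text{-blind})\le1764\,T^3/J.\tag{10}$$

**Lemma F.2.** *If both blocks of an anchor $y$ are $k$-blind, then $f=f_k$ at every point that differs from $y$ in at most one block.*

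*Proof.* For $l>k$ we have $\theta_l\le b_k-5$ everywhere. Since $|\xi_l|\le1$, there are two cases for any $w$. If $\max_{l\le k}\theta_l(w)\ge b_k-3$, then $h(w)=h_k(w)$. Otherwise both $h(w)$ and $h_k(w)$ are at most $b_k-2$.

By (9), $t:=h(y^{(2)})=h_k(y^{(2)})\ge b_k-1$, and so $\chi(t)\ge b_k-1$. For every $s\le b_k-2$, we then have $m(\chi(s),\chi(t))=s$ and $\Phi(s,t)=t$. In both cases, $\Phi(h(w),t)=\Phi(h_k(w),t)$. This proves the claim for the first client's slice, and the second is symmetric. ∎

### F.3 Coupling numbers of the instance

Let $e_K(q)$ be the least entrywise error with which the $K\times K$ identity can be approximated by a matrix of rank at most $q$.

**Lemma F.3.** *For $K\ge2$, $q\ge0$ and $\alpha>1/2$,*
$$e_K(q)\le\frac{C\log K}{\sqrt{q+1}},\qquad e_K(q)\le\frac{C_\alpha K^{\alpha-1/2}}{(q+1)^\alpha}.$$

*Proof.* The cases $q<4$ and $q\ge K$ are immediate. Otherwise let $\ell$ be the largest prime with $\ell^2\le q$. Bertrand's postulate gives $q+1\le4\ell^2\le\ell^4$.

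Choose $K$ distinct polynomials over $\mathbb F_\ell$ of degree less than $\lceil\log K/\log\ell\rceil$. Any two agree at no more than $\log K/\log\ell$ points. The normalized indicator vectors of their graphs lie in $\mathbb R^{\ell^2}$. Their Gram matrix shows that
$$e_K(q)\le\frac{\log K}{\ell\log\ell}\le\frac{8\log K}{\sqrt{q+1}\,\log(q+1)}.$$
This proves the first bound.

For the second, if $q+1\ge\sqrt K$, the ratio of logarithms is at most $2$ and $(q+1)^{\alpha-1/2}\le K^{\alpha-1/2}$. Otherwise use $K^{(\alpha-1/2)/2}\log K\le C_\alpha K^{\alpha-1/2}$. ∎

**Lemma F.4.** *The function $f$ satisfies (5) with $\Lambda=1$.*

*Proof.* The function $U$ takes values in $I=[-1,12T+1]$. By Lemma 3.3, it suffices to approximate $\varphi(s-t)$ uniformly on $I^2$. Put
$$W(s,t):=\sum_{\delta\in\{-1,0,1\}}\mathbf 1\{\lfloor s\rfloor+\delta=\lfloor t\rfloor\}.$$
The integers involved range over $K=12T+5$ values. Replacing the identity on these values by a rank-$q$ approximation gives a kernel of rank at most $q$ that is within $3e_K(q)$ of $W$.

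Let $\sum_{\nu\ge0}c_\nu\cos(\pi\nu u/2)$ be the Fourier series of the $4$-periodization of $\varphi$. By (8), $|c_\nu|\le Ce^{-c\sqrt\nu}$. If $W(s,t)=1$, then $|s-t|<2$. If $W(s,t)=0$, then $|s-t|>1$. Consequently
$$\varphi(s-t)=\sum_{\nu\ge0}c_\nu\cos\big(\tfrac{\pi\nu}2(s-t)\big)\,W(s,t).$$
Each cosine kernel has rank at most two. Approximate $W$ in term $\nu$ with rank $q_\nu$. Lemma 3.3 gives
$$M_r\le3\sum_\nu|c_\nu|\,e_K(q_\nu)\qquad\text{whenever }4\sum_\nu q_\nu\le r.\tag{11}$$

The choice $q_\nu=\lfloor r/(8(\nu+1)^2)\rfloor$ is admissible and satisfies $q_\nu+1\ge(r+1)/(8(\nu+1)^2)$. Since $\sum_\nu|c_\nu|(\nu+1)^{2\alpha}$ is finite for every $\alpha$, Lemma F.3 gives the first two bounds in (5).

For the third, take $q_\nu=K$ for $\nu<\lfloor r/(4K)\rfloor$ and $q_\nu=0$ otherwise. Only the tail of the series remains in (11), and it is at most $Ce^{-c\sqrt{r/T}}$. ∎

### F.4 Proof of Theorem 6.1

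Simulate the protocol by answering round $k$ with the slices and anchor value of $f_k$. Extend the protocol arbitrarily to inconsistent transcripts. The anchor of round $k$ depends only on the protocol's randomness and on $j_1,\dots,j_{k-1}$. Likewise, the output $\hat x$ is independent of $j_{T+1}$.

Consider the event that both blocks of anchor $k$ are $k$-blind for every $k\le T$, and that $\hat x^{(1)}$ is $(T+1)$-blind. By (10), it fails with probability at most $(2T+1)\cdot1764\,T^3/J<1/10$.

On this event, Lemma F.2 and induction show that the simulation coincides with the true run. Lemma F.1 and (9) then give
$$f(\hat x)-f^\star\ge b_{T+1}-1\ge5T=\frac{B^2}{180\,T^2}.$$
Replace $f$ by $\Lambda(R/B)^2f(Bx/R)$. This multiplies every coupling number by $\Lambda$ and places a minimizer within distance $R$ of the origin. The last display becomes (iii). Lemmas F.1 and F.4 give (i) and (ii). ∎

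## G PROOFS FOR SECTIONS 7 AND 8

### G.1 Proof of Theorem 7.1

We have $\bar M_N\le\Gamma(N!)^{-\alpha/N}\le\Gamma(e/N)^\alpha$. In Theorem 5.1, take $N=\lceil Q^{2/(3+2\alpha)}\rceil$ if $\alpha>1/2$, and $N=1$ otherwise. For the quadratic row of Table 1, take $N=\lceil Q^{1/(2+\alpha)}\rceil$.

For the lower bound with $\alpha>1/2$, apply Theorem 6.1 with $\Lambda=\Gamma T^{1/2-\alpha}/C_\alpha$. By (5), the instances belong to the class. Their error exceeds $\varepsilon$ whenever $T^{\alpha+3/2}<Q/(180C_\alpha)$.

For $\alpha\le1/2$, combine $M_r\le\Lambda$ with the first bound in (5). The inequality $\min\{1,u\}\le u^{2\alpha}$ gives
$$M_r\le\Lambda\,(C\log(2T))^{2\alpha}(r+1)^{-\alpha}.$$
Take $\Lambda=\Gamma/(C\log(2T))^{2\alpha}$. The error exceeds $\varepsilon$ for $T\le c\sqrt Q/\log^\alpha Q$. ∎

### G.2 Proof of Theorem 7.2

For the upper bound, use Theorem 5.1 with $N=1$ and with $N=\lceil r\log_2(2\Gamma/\eta)\rceil$. The second choice gives $\bar M_N\le\Gamma^{r/N}\eta^{1-r/N}\le2\eta$.

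For the lower bound, apply Theorem 6.1 twice. First take $\Lambda=\Gamma$. By the third bound in (5), the instances belong to the class and have error greater than $\varepsilon$ whenever
$$1\le T\le c\min\{\sqrt Q,\ r/\mathcal L^2\}.$$
Next take $\Lambda=\min\{\Gamma,c\eta\sqrt r/\mathcal L\}$. By the first bound in (5), the same holds whenever
$$1\le T\le c\min\Big\{\sqrt Q,\ r^{1/4}R\sqrt{\eta/(\varepsilon\mathcal L)}\Big\},$$
after decreasing $c$ in this last condition. The larger of the two thresholds is at least a constant times $T_*/\mathcal L^2$. ∎
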